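\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact rates of convergence for the semidefinite hierarchy\\ characterizing quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navascu\'es, Pironio and Ac\'in proved that their semidefinite relaxations $Q^n$ converge to the set $Q$ of quantum correlations. No computable rate holds for all measurement scenarios at once. For the simplest one, with two binary measurements per party, it was shown in 2026 that $Q^n\neq Q$ for every $n$. We determine the speed of convergence in this scenario: the Hausdorff distance between $Q^n$ and $Q$ is of exact order $n^{-4}$. The upper bound comes from a stopping rule. A Bell inequality with relative quantum violation $\gamma>0$ is solved exactly at order $O(\gamma^{-1/4})$, and this exponent is optimal. If one party has two binary measurements and the other is arbitrary, the distance is $O(n^{-2})$. We show that this slower rate is sharp once the second party has three measurements, one of them with four outcomes.
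\end{abstract}

\section{Introduction}

Two distant observers who measure a shared quantum system obtain a table of joint probabilities, called a behavior. The standard way to bound the set $Q$ of such tables is the hierarchy of Navascu\'es, Pironio and Ac\'in \cite{NPA07,NPA08}. It is a decreasing sequence of sets $Q^n$, each described by a semidefinite program, and the main theorem of \cite{NPA08} states that $\bigcap_nQ^n=Q$. The proof is by compactness. It gives no estimate of the distance $\Err_n$ between $Q^n$ and $Q$, which is the worst-case error made by stopping at order $n$.

Later work has limited what can be expected. By Lin's theorem $\mathrm{MIP}^{co}=\mathrm{coRE}$ \cite{Lin}, no rate of convergence can be computed from the size of the scenario. There are also games for which no finite order is exact \cite{Fanizza}. Rates must therefore be sought in particular scenarios. The first case is the Clauser--Horne--Shimony--Holt (CHSH) scenario, where each party has two binary measurements.

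Following numerical observations of Gigena et al.\ \cite{Gigena}, Chaturvedi \cite{Chaturvedi} and Pakhunov \cite{Pakhunov} proved that $\Err_n>0$ for all $n$ in this scenario. On the other hand, the bivariate Fej\'er--Riesz theorem of Dritschel, Klep, McCullough and Vol\v{c}i\v{c} \cite{DKMV} implies that each single Bell inequality is solved there at some finite order. The kernel method for commutative sums of squares \cite{LS,BR} carries over easily and gives $\Err_n=O(n^{-2})$. To our knowledge, the order of magnitude of $\Err_n$ was not known in any scenario with nonlocal quantum behaviors.

We prove that in the CHSH scenario
\[
c\,n^{-4}\le \Err_n\le C\,n^{-4}.
\]
Section~\ref{idea} puts the tight quantum Bell inequalities in a normal form depending on eight angles. In Section~\ref{rate} we construct exact sum-of-squares decompositions for them, of controlled degree, and deduce the stopping rule and the upper bound. We then prove the lower bound. Section~\ref{larger} treats larger scenarios, including an infinite family in which the exact rate is $n^{-2}$.

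Several ideas come from earlier work. The extreme points of $Q$ in the CHSH scenario, and the inequalities tight at them, have been studied in \cite{BB,Liu,Sun}. The first-order analysis behind our normal form is close to that of \cite{Liu}. Decompositions in which only one party uses long products appear in \cite{Cui}. Our lower bounds use Chaturvedi's idea \cite{Chaturvedi} of rescaling the measurement angles until a polynomial that is not a sum of squares appears. We combine it with a Bernstein inequality, in the spirit of Stengle \cite{Stengle}, so that $n$ may grow. We also need different Bell expressions, because the violation in \cite{Chaturvedi} vanishes as the sixth power of the angles, which is too fast for our purpose.

\section{Definitions}

\subsection{Behaviors and certificates}

Alice and Bob have finitely many measurements, with finitely many outputs $a$ and $b$. Outputs of different measurements carry different labels. Consider the $*$-algebra generated by projectors $E_a,E_b$, where those of one measurement are orthogonal and sum to $\one$, and $[E_a,E_b]=0$. The set $Q$ consists of the behaviors $P(a,b)=\bra\psi E_aE_b\ket\psi$ given by unit vectors in representations of this algebra. Allowing commuting POVMs gives the same set \cite{Fritz}.

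Let $\Sigma_n$ be the cone of finite sums $\sum R^\dagger R$ with $R$ of degree at most $n$ in the projectors. A \emph{certificate of order $n$} for $P$ is a hermitian linear functional $\mathcal L$ on the elements of degree at most $2n$ which is nonnegative on $\Sigma_n$ and satisfies $\mathcal L(\one)=1$ and $\mathcal L(E_aE_b)=P(a,b)$. The matrix $\Gamma^n$ of \cite{NPA08} has entries $\mathcal L(S^\dagger T)$. The behaviors having such a certificate form $Q^n$. For $n\ge2$ they are no-signalling probability distributions \cite{NPA08}. We put
\[
\Err_n=\max_{P\in Q^n}\ \min_{P'\in Q}\ \max_{a,b}|P(a,b)-P'(a,b)| .
\]
We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending at most on the scenario, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\subsection{Bell expressions}

A \emph{Bell expression} is an element $F=\sum f_{ab}E_aE_b$ with real coefficients. Its value at $P$ is $F(P)=\sum f_{ab}P(a,b)$. We denote by $F_C\ge F_Q\ge F_n$ its \emph{minima} over the local behaviors, over $Q$ and over $Q^n$. The norm $\|F\|$ is the maximum of $|F(P)|$ over the local deterministic behaviors. Separation of convex sets and equivalence of norms give
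\begin{equation}\label{dual}
\Err_n\asymp\max_{\|F\|\le1}(F_Q-F_n).
\end{equation}
By semidefinite duality, $F-\lambda\one\in\Sigma_n$ whenever $\lambda<F_n$.

\subsection{Two binary measurements}

Suppose that a party has two binary measurements, with $\pm1$-valued observables $B_0,B_1$. In a \emph{qubit representation} its four projectors are real $2\times2$ matrices of rank one. By Jordan's lemma, every irreducible representation of this party's algebra is contained in a qubit representation. Consequently $F_Q$ is attained with this party holding a qubit \cite{Masanes,Fritz}.

\begin{lemma}\label{FR}
Let $M$ be a polynomial of degree at most $m$ in $B_0,B_1$ that is positive semidefinite in every qubit representation. Then $M=\sum R^\dagger R$ with polynomials $R$ in $B_0,B_1$ of degree at most $m+2$.
\end{lemma}

\begin{proof}
Represent $B_0$ by $\sigma_x$ and $U=B_0B_1$ by $\mathrm{diag}(z,1/z)$, with $|z|=1$. This family is faithful. The element $M$ becomes a nonnegative matrix trigonometric polynomial of degree at most $d=\lceil m/2\rceil$, and $M(z)=\sigma_xM(1/z)\sigma_x$. The matrix Fej\'er--Riesz theorem \cite{Rosenblum} gives $M=H^\dagger H$, where $H$ is a matrix polynomial in $z$ of degree at most $d$. To each row $(p,q)$ of $H$ associate $R=p(U)+q(U)B_0$. Its rows are $(p(z),q(z))$ and $(q(1/z),p(1/z))$. Hence $\sum R^\dagger R=2M$, and $\deg R\le 2d+1$.
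\end{proof}

\section{Basic idea of the method}\label{idea}

In this section and the next we work in the CHSH scenario. Label the outputs by $\mathbb Z_8$, even for Alice and odd for Bob, so that the measurements are the pairs $\{j,j+4\}$. With $\epsilon_{2k}=\epsilon_{2k+1}=(-1)^k$ we have
\[
\sum_{i\text{ even}}\epsilon_iE_i=\sum_{j\text{ odd}}\epsilon_jE_j=0 .
\]
The CHSH inequalities are the relabelings of $\mathcal S\ge0$, where $\mathcal S=\sum_jE_jE_{j+1}-\one$. One has $\mathcal S_C=0$ and $\mathcal S_Q=1-\sqrt2$. The sixteen deterministic behaviors have outputs $\{j-2,j,j+1,j+3\}$ or $\{j-1,j,j+1,j+2\}$. We write $\mu_j$ and $\mu_j'$, respectively, for the values of a Bell expression at them.

Any Bell expression can be written as $F=\sum_{i\text{ even}}\epsilon_iE_in_i$, with $n_i$ linear in Bob's projectors. For every operator $K$ of Bob we then have
\begin{equation}\label{ansatz}
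F=\sum_{i\text{ even}}E_iM_i,\qquad M_i=\epsilon_i(n_i-K).
\end{equation}
If the four $M_i$ are positive, Lemma~\ref{FR} makes $F$ a sum of squares of degree $\deg K+O(1)$. The task is to choose $K$ of small degree. For this we need an explicit form of $F$.

\subsection{A normal form for tight inequalities}

Take increasing angles $(\vartheta_j)_{j\in\mathbb Z}$ with $\vartheta_{j+8}=\vartheta_j+\pi$, and put
\[
\theta_j=\vartheta_{j+1}-\vartheta_j,\quad S_{ij}=\sin(\vartheta_j-\vartheta_i),\quad \sigma_j=S_{j,j+2},\quad \omega_j=\theta_{j+3}+\theta_{j+4}+\theta_{j+5}-\theta_j .
\]
Call $\vartheta$ \emph{admissible} if all $\theta_j$ and all $\omega_j$ are positive. Define
\begin{align*}
F^\vartheta&=\sum_{i\text{ even},\ j\text{ odd}}\epsilon_i\epsilon_j\cot(\vartheta_j-\vartheta_i)E_iE_j\\
&=\sum_{j\in\mathbb Z_8}\big[\cot(\vartheta_{j+1}-\vartheta_j)E_jE_{j+1}-\cot(\vartheta_{j+3}-\vartheta_j)E_jE_{j+3}\big].
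\end{align*}
This family is invariant under reflections and shifts of the labels. A shift by one exchanges the parties. The addition formulas give
\begin{equation}\label{mu}
\mu_j=\frac{\sigma_{j-2}\,\sigma_{j+1}\sin\omega_j}{S_{j,j+1}S_{j,j+3}S_{j-2,j+1}S_{j-2,j+3}},\qquad
\mu'_j=\sum_{k=j-1}^{j+1}\cot\theta_k-\cot\sum_{k=j-1}^{j+1}\theta_k .
\end{equation}

\begin{prop}\label{normal}
Among the Bell expressions with $F_Q=0<F_C$, those that are, after relabeling, positive multiples of some $F^\vartheta$ with $\vartheta$ admissible form a dense subset.
\end{prop}
\begin{proof}
See Appendix~\ref{appnormal}.
\end{proof}

\subsection{The size of the violation}

The degree of $K$ will be governed by
\[
\Pi=\max(\sigma_0\sigma_2\sigma_4\sigma_6,\ \sigma_1\sigma_3\sigma_5\sigma_7).
\]

\begin{lemma}\label{gap}
If $\vartheta$ is admissible and $F=F^\vartheta$, then $F_C\lesssim\Pi^2\|F\|$.
\end{lemma}

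\begin{proof}
Admissibility implies $\theta_j<\pi/2$ and $\theta_j+\theta_{j+1}<2(\pi-\theta_j-\theta_{j+1})$. Hence $\sigma_j\asymp\theta_j+\theta_{j+1}$. By \eqref{mu}, $\mu'_j\ge\cot\theta_j$. So $\|F\|\gtrsim1/\theta_{\min}$, and it suffices to show that $\theta_{\min}F_C\lesssim\Pi^2$. The four angles in the denominator of $\mu_j$ lie in $[\theta_j,\pi-\theta_j]$, so
\[
F_C\le\mu_j\le\sigma_{j-2}\,\sigma_{j+1}\,\omega_j/\sin^4\theta_j .
\]
After a shift, $\theta_0\ge\pi/8$. Since $\omega_0>0$, we may assume after a reflection that $\theta_4$ or $\theta_3$ is at least $\pi/24$.

If $\theta_4\ge\pi/24$, then $\Pi\asymp\sigma_2\sigma_6+\sigma_1\sigma_5$ and
\[
F_C\le\sqrt{\mu_0\mu_4}\lesssim\Pi\,(\omega_0+\omega_4)=\Pi\,(\theta_1+\theta_3+\theta_5+\theta_7).
\]
Each of these four gaps, multiplied by $\theta_{\min}$, is $\lesssim\Pi$.

If $\theta_3\ge\pi/24$, then $\Pi\asymp\sigma_4\sigma_6+\sigma_1\sigma_5$ and $\omega_0+\omega_3=\theta_4+\dots+\theta_7\asymp\sigma_4+\sigma_6$. Therefore
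\[
F_C\le\min(\mu_0,\mu_3)\lesssim\sigma_1\min(\sigma_4,\sigma_6)(\sigma_4+\sigma_6)\lesssim\sigma_1\Pi .
\]
Since $\theta_{\min}\lesssim\sigma_5$, the claim follows.
\end{proof}

\section{The rate of convergence in the CHSH scenario}\label{rate}

\begin{theo}\label{main}
There are constants $c,C>0$ such that, in the CHSH scenario,
\[
c\,n^{-4}\le\Err_n\le C\,n^{-4}\qquad\text{for all }n\ge2 .
\]
\end{theo}

\begin{theo}\label{stop}
There is a constant $C$ such that every Bell expression of the CHSH scenario with $F_Q<F_C$ satisfies
\[
F_n=F_Q\qquad\text{for all }n\ge C\left(\frac{\|F\|}{F_C-F_Q}\right)^{1/4}.
\]
The exponent $1/4$ cannot be decreased.
\end{theo}

\subsection{Exact decompositions}\label{exact}

\begin{prop}\label{sos}
If $\vartheta$ is admissible, then $F^\vartheta\in\Sigma_n$ for some $n\lesssim\Pi^{-1/2}$.
\end{prop}

This subsection is devoted to the proof. Exchanging the parties if necessary, we assume that
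\[
\Pi=AB,\qquad A=\sigma_3\sigma_7,\quad B=\sigma_1\sigma_5 .
\]

\subsubsection*{Coordinates for Bob's operators}

On $\R^3$ consider the forms
\begin{gather*}
\ell(p)=p_0,\qquad \eta(p)=p_0^2-p_1^2-p_2^2,\\
d_{ij}(p)=p_0\cos(\vartheta_j-\vartheta_i)-p_1\cos(\vartheta_i+\vartheta_j)-p_2\sin(\vartheta_i+\vartheta_j).
\end{gather*}
We identify quadratic forms with symmetric matrices. The adjugate of such a matrix is a quadratic form on linear forms.

The points $\nu(\varphi)=(1,\cos2\varphi,\sin2\varphi)$ form the unit circle in the plane $\ell=1$. Put $\nu_j=\nu(\vartheta_j)$. In this plane $d_{ij}$ is the signed distance to the chord $\nu_i\nu_j$, and
\begin{equation}\label{chord}
\begin{aligned}
d_{ij}(\nu(\varphi))&=2\sin(\varphi-\vartheta_i)\sin(\varphi-\vartheta_j),\\
d_{ij}(\nu_k)-d_{ij}(\nu_l)&=2S_{kl}\sin(\vartheta_i+\vartheta_j-\vartheta_k-\vartheta_l).
\end{aligned}
\end{equation}
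Let $\Omega=d_{15}d_{37}$. Comparing values on the circle and at its center, we find
\begin{equation}\label{pencil}
d_{13}d_{57}=\Omega+A\eta,\qquad d_{35}d_{79}=-\Omega+B\eta .
\end{equation}
Thus the form $\eta_y=\eta+y\Omega$ is degenerate for $y=1/A$ and $y=-1/B$. As $\det\Omega=0$ and $\det\eta=1$,
\[
D(y):=\det\eta_y=(1-Ay)(1+By).
\]

The function $\nu(\varphi)/\Omega(\nu(\varphi))$ is $\pi$-periodic and tends to zero as $\mathrm{Im}\,\varphi\to\pm\infty$. Its partial fraction expansion is therefore
\[
\frac{\nu(\varphi)}{\Omega(\nu(\varphi))}=\sum_{j\text{ odd}}\epsilon_j\rho_j\nu_j\cot(\vartheta_j-\varphi),\qquad\text{with }\rho_j>0,\quad\sum_{j\text{ odd}}\epsilon_j\rho_j\nu_j=0 .
\]
We may thus identify the real span of Bob's projectors with $\R^3$ through $E_j=\rho_j\nu_j$. Then $F^\vartheta=\sum_{i\text{ even}}\epsilon_iE_in_i$, where
\begin{equation}\label{ni}
n_i=\nu_i/\Omega(\nu_i),\qquad\eta(n_i)=0,\qquad\Omega(n_i)=\ell(n_i).
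\end{equation}
The sign of $\Omega(\nu_i)$ is $\epsilon_i$.

In the qubit representation with $\tr(E_1E_3)=t\in[0,1]$, the $2\times2$ determinant is a quadratic form on $\R^3$. It is a non-constant affine function of $t$. It vanishes at $\nu_1,\nu_3,\nu_5,\nu_7$, so it is a combination of $\eta$ and $\Omega$. Since $\Omega(\one)=0<\eta(\one)$, it equals $\eta_y/\eta(\one)$, with $y$ affine in $t$. For $t=0,1$ it is a product of two linear forms. Hence $y$ ranges over
\[
J=[-1/B,\,1/A].
\]
Finally, $t$ is the value of the central element $\one-(E_1-E_3)^2$. A polynomial of degree $m$ in $y$ with values in $\R^3$ is therefore an operator of Bob of degree at most $2m+1$.

\subsubsection*{Reduction to a scalar inequality}

Put
\[
d_+=d_{57},\quad d_-=d_{13},\quad H_+=d_+(\nu_2),\quad H_-=d_-(\nu_6),\quad H=H_+H_-,\quad d'_\pm=H_\pm\ell-d_\pm .
\]
Here $0<H_\pm\le2$. The form $d'_+$ vanishes at $\nu_2$, and $d'_-$ vanishes at $\nu_6$. By \eqref{chord} and admissibility, both are positive at $\nu_0$ and $\nu_4$. For instance, $d'_+(\nu_4)=2\sigma_2\sin\omega_4$ and $d'_+(\nu_0)=2\sigma_0\sin\omega_7$. In particular,
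\begin{equation}\label{caps}
\text{the caps }\{d'_+\le0\}\text{ and }\{d'_-\le0\}\text{ of the unit disc are nonempty and disjoint.}
\end{equation}
Let $Z_1=H_-d_++H_+d_--H\ell$, so that $d'_+d'_-=d_+d_--\ell Z_1$. For even $i$,
\[
1-Z_1(n_i)=d'_+(\nu_i)d'_-(\nu_i)/\Omega(\nu_i)\ge0 .
\]
Shifting the labels by two exchanges $A$ with $B$ and changes the signs of $\Omega$ and $y$. It produces a second linear form $Z_0$, with $1+Z_0(n_i)\ge0$ for even $i$.

Given $\phi_0,\phi_1\ge0$ and $y$ in the interior of $J$, define
\begin{equation}\label{K}
\Lambda=\ell+y\phi_1Z_1-y\phi_0Z_0,\qquad K=\frac y2\,\eta_y^{-1}\Lambda=\frac{y\,(\adj\eta_y)\Lambda}{2D(y)} .
\end{equation}
By \eqref{ni},
\begin{equation}\label{detM}
\eta_y(n_i-K)=y^2\Big[\tfrac14\eta_y^{-1}(\Lambda)-\phi_1Z_1(n_i)+\phi_0Z_0(n_i)\Big]\ge\frac{y^2\,G(y,\phi_0,\phi_1)}{4D(y)},
\end{equation}
where
\[
G(y,\phi_0,\phi_1)=(\adj\eta_y)(\Lambda)-4D(y)(\phi_0+\phi_1).
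\]
The function $G$ is a polynomial with bounded coefficients, of degree at most $4$ in $y$ and at most $2$ in $(\phi_0,\phi_1)$.

\subsubsection*{A polynomial solution}

Let $\jy=(1+y^2)^{1/2}$. We say that $f\in C^\infty(J)$ has \emph{order} $q$ if $|f^{(k)}(y)|\le C_k\jy^{q-k}$ for all $k\ge0$, with constants $C_k$ independent of $\vartheta$. We use two lemmas, proved in Appendices~\ref{appsmooth} and~\ref{appapprox}.

\begin{lemma}\label{smooth}
There is a function $\phi_1\ge0$ of order $4$ which vanishes for $y\le0$ and satisfies $\phi_1(1/A)=A/H$ and
\[
G(y,0,\phi_1(y))\gtrsim D(y)^{14}\jy^{-26}\qquad(0\le y\le1/A).
\]
\end{lemma}

\begin{lemma}\label{approx}
Let $f$ have order $q$, let $q,N,N'$ be positive integers, and let $\kappa>0$. There is a real polynomial $p$ of degree at most $C/\sqrt{AB}$ with $|f-p|\le\kappa D^N\jy^{-N'}$ on $J$. The constant $C$ depends only on $q$, $(C_k)$, $N$, $N'$ and $\kappa$.
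\end{lemma}

Let $\phi_1$ be given by Lemma~\ref{smooth}. Let $\phi_0$ be its counterpart under the shift by two, which vanishes for $y\ge0$. Then $G(y,\phi_0,\phi_1)\gtrsim D^{14}\jy^{-26}$ on all of $J$.

Put $W=D^{14}\jy^{-34}$, a function of order $0$. Applying Lemma~\ref{approx} to $\phi_k+\kappa W$, we get polynomials $\tilde\phi_k$ with
\[
0\le\tilde\phi_k-\phi_k\le2\kappa W\qquad(k=0,1).
\]
Replacing $\phi_k$ by $\tilde\phi_k$ changes $G$ by $O(\kappa W\jy^8)$. So, for a small absolute constant $\kappa$, we have $G(y,\tilde\phi_0,\tilde\phi_1)>0$ in the interior of $J$, and $\deg\tilde\phi_k\lesssim\Pi^{-1/2}$.

Define $K$ by \eqref{K} with these polynomials. At $y=1/A$ we have $\Lambda=d_+/H_++d_-/H_-$. This lies in the range of the singular matrix $\eta_y=d_+d_-/A$, so $(\adj\eta_y)\Lambda=0$ there. The same holds at $y=-1/B$. Hence $K$ is a polynomial in $y$ of degree $\lesssim\Pi^{-1/2}$.

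By \eqref{detM}, the matrix $M_i=\epsilon_i(n_i-K)$ has positive determinant at every interior point $y\ne0$ of $J$. At $y=0$ it is a positive multiple of $\nu_i$, hence nonzero and positive semidefinite. By continuity $M_i\succeq0$ on $J$. Proposition~\ref{sos} now follows from \eqref{ansatz} and Lemma~\ref{FR}, since $E_iR^\dagger R=(E_iR)^\dagger(E_iR)$. \qed

\subsection{The stopping rule and the upper bound}\label{upper}

To prove the first statement of Theorem~\ref{stop}, subtract $F_Q\one$. This increases the norm by at most a constant factor, so we may assume $F_Q=0$. If $F$ is a positive multiple of $F^\vartheta$, Proposition~\ref{sos} and Lemma~\ref{gap} give $F_n=0$ for $n\ge C(\|F\|/F_C)^{1/4}$. The quantities $F_n$, $F_C$ and $\|F\|$ are continuous in $F$. By Proposition~\ref{normal} the statement holds for all $F$, with $2C$ in place of $C$.

For the upper bound of Theorem~\ref{main}, let $P\in Q^n\setminus Q$. This behavior is no-signalling and not local, so it violates a CHSH inequality \cite{Fine}. After relabeling, $\mathcal S(P)<0$. Let $F_Q=0$, $\|F\|\le1$ and $0<\gamma\le1$. Since $\mathcal S_Q<0$, there is $0<\lambda\lesssim1$ such that
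\[
F'=F+\gamma\one+\lambda\mathcal S
\]
has $F'_Q=0$. Moreover $F'_C\ge\gamma$ and $\|F'\|\lesssim1$. Take $\gamma=C'n^{-4}$ with $C'$ large; we may assume $n$ so large that $\gamma\le1$. The stopping rule gives $F'(P)\ge0$, whence $F(P)\ge-\gamma$. By \eqref{dual}, $\Err_n\lesssim n^{-4}$.

The same argument turns an exponent $1/q$ in Theorem~\ref{stop} into the bound $\Err_n\lesssim n^{-q}$. The optimality of $1/4$ therefore follows from the lower bound, which we prove next.

\subsection{The lower bound}

\begin{lemma}\label{limit}
Let $h_k$ be matrix-valued functions on $\R^m$ with a fixed number of columns. Suppose that their entries are finite combinations of exponentials with frequencies of norm at most $\varrho_k$, where $\varrho_k\to0$. If $\|h_k(x)\|\le C(1+|x|)^d$ and $h_k^\dagger h_k\to p$ pointwise, then $p=q^\dagger q$ for a matrix polynomial $q$ of degree at most $d$.
\end{lemma}

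\begin{proof}
Let $\psi$ be a Schwartz function whose Fourier transform is $1$ on the unit ball. Then $h_k=h_k*\varrho_k^m\psi(\varrho_k\,\cdot)$. So the derivatives of $h_k$ of order $d+1$ are $O(\varrho_k^{d+1}(1+|x|+\varrho_k^{-1})^d)$, which tends to zero on bounded sets. The Taylor polynomials $q_k$ of degree $d$ thus satisfy $q_k^\dagger q_k\to p$. The cone of sums of hermitian squares of given size and degree is closed.
\end{proof}

For small $\tau>0$ let
\[
\mu_1=\mu_2=\mu_3=\mu_6=1,\qquad\mu_7=\tau,\qquad\mu_0=\tau^2,\qquad\mu_4=\mu_5=\tau^3,
\]
and let $F=\sum_j\mu_jE_jE_{j+1}+\lambda\mathcal S$, where $0<\lambda\lesssim1$ is chosen so that $F_Q=0$. The deterministic values of $F$ are the $\mu_j$ and $\mu'_j=\mu_{j-1}+\mu_j+\mu_{j+1}+2\lambda\asymp1$.

Represent $E_2$ and $E_1$ by the projector on $(1,0)$. Represent $E_4$ and $E_3$ by the projectors on $(\cos\xi,\sin\xi)$ and $(\cos\zeta,\sin\zeta)$. The determinant of the $4\times4$ matrix $F$ is even in $\xi$ and in $\zeta$. The coefficients of $e^{\pm2i\xi}$ and of $e^{\pm2i\zeta}$ in $F$ have rank at most two. Hence
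\[
\det F=\cos^4\xi\,\cos^4\zeta\sum_{k,l=0}^2c_{kl}u^kv^l,\qquad u=\tan^2\xi,\quad v=\tan^2\zeta .
\]
When one of the angles is $0$ or $\pi/2$, the matrix splits into two blocks. The identity
\[
\det(\alpha\one+\beta E_1+\beta'E_3)=\alpha(\alpha+\beta+\beta')\cos^2\zeta+(\alpha+\beta)(\alpha+\beta')\sin^2\zeta
\]
and its analogue for Alice then give, for any Bell expression,
\begin{align*}
\textstyle\sum_lc_{0l}v^l&=(\mu_4\mu_2'+\mu_1\mu_3'v)(\mu_0\mu_6'+\mu_5\mu_7'v),\\
\textstyle\sum_lc_{2l}v^l&=(\mu_7\mu_1'+\mu_2\mu_0'v)(\mu_3\mu_5'+\mu_6\mu_4'v),\\
\textstyle\sum_kc_{k0}u^k&=(\mu_0\mu_2'+\mu_3\mu_1'u)(\mu_4\mu_6'+\mu_7\mu_5'u),\\
\textstyle\sum_kc_{k2}u^k&=(\mu_1\mu_7'+\mu_6\mu_0'u)(\mu_5\mu_3'+\mu_2\mu_4'u).
\end{align*}
For our $F$, the rescaled coefficients $\hat c_{kl}=\tau^{k+l-3}c_{kl}$ therefore satisfy
\[
\hat c_{01},\hat c_{20},\hat c_{12},\hat c_{21}\asymp1,\qquad \hat c_{00},\hat c_{10},\hat c_{02},\hat c_{22}=O(\tau).
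\]
Since $F_Q=0<F_C$, the determinant is nonnegative, and it vanishes at a point where neither party's measurements commute. This determines the last coefficient:
\begin{equation}\label{c11}
-\hat c_{11}=\min_{u,v>0}\ \sum_{(k,l)\ne(1,1)}\hat c_{kl}u^{k-1}v^{l-1}=O(1).
\end{equation}

Suppose that $n^4\Err_n\to0$ along a subsequence. Choose $\tau=\tau_n$ with $n^2\tau\to0$ and $\Err_n=o(\tau^2)$. Then $F+\gamma\one\in\Sigma_n$ for some positive $\gamma=o(\tau^2)$. By the Cauchy--Binet formula, $\det(F+\gamma\one)$ is the squared norm of a vector of trigonometric polynomials of degree $O(n)$.

Adding $\gamma\one$ changes each $\hat c_{kl}$ by $o(1)$. Indeed, each $c_{kl}$ changes by $O(\gamma)$, and $c_{00}=\mu_0\mu_4\mu'_2\mu'_6$ remains $o(\tau^4)$. Pass to a subsequence on which $\hat c_{kl}\to\bar c_{kl}$, and set $(\xi,\zeta)=\sqrt\tau\,(x,y)$. Then $\tau^{-3}\det(F+\gamma\one)$ is $O((1+x^2+y^2)^3)$ on $\R^2$ and converges to
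\[
p=\bar c_{01}y^2+\bar c_{20}x^4+\bar c_{12}x^2y^4+\bar c_{21}x^4y^2+\bar c_{11}x^2y^2 .
\]
By Lemma~\ref{limit}, $p$ is a sum of squares of real polynomials.

We now argue as Choi and Lam \cite{CL} do for a related sextic. Half the Newton polygon of $p$ contains only the monomials $y$, $x^2$, $xy^2$, $x^2y$ and $xy$. The monomial $x^2y^2$ arises only as $(xy)^2$ and as $y\cdot x^2y$. The Cauchy--Schwarz inequality therefore gives $-\bar c_{11}\le2\sqrt{\bar c_{01}\bar c_{21}}$. But \eqref{c11} gives
\[
-\bar c_{11}\ge\min_{u,v>0}\Big(\frac{\bar c_{01}}u+\bar c_{21}u+\bar c_{20}\frac uv+\bar c_{12}v\Big)>2\sqrt{\bar c_{01}\bar c_{21}},
\]
because the minimum is attained. This contradiction shows that $\liminf n^4\Err_n>0$. As $\Err_n$ is nonincreasing, Theorems~\ref{main} and~\ref{stop} are proved. \qed

\section{Larger scenarios}\label{larger}

A behavior extends to a larger scenario by adding deterministic measurements and outputs that never occur. Conversely, measurements can be dropped and outputs merged. These operations preserve $Q$ and $Q^n$, so lower bounds pass to larger scenarios. From now on every measurement has at least two outputs.

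\begin{cor}
If each party has at least two measurements, then $\Err_n\gtrsim n^{-4}$.
\end{cor}

The upper bound of Theorem~\ref{main} does not extend, even if only Bob's side is enlarged.

\begin{theo}\label{quadratic}
Let Alice have two binary measurements. Then $\Err_n\le Cn^{-2}$ for $n\ge2$, with $C$ independent of Bob's measurements. If Bob has at least three measurements, one of them with at least four outputs, then $\Err_n\asymp n^{-2}$.
\end{theo}

\begin{proof}
\emph{Upper bound.} This is the usual kernel argument. Alice's observables $A_0,A_1$ generate the infinite dihedral group, whose Cayley graph is a line. For large $n$, let $\chi$ be a tent function of unit $\ell^2$ norm supported on $n-2$ consecutive vertices. The function $f(g)=\sum_h\chi(gh)\chi(h)$ is positive definite. It vanishes on words longer than $n-3$, and $f(A_0),f(A_1)=1-O(n^{-2})$.

The linear map $\Phi:g\mapsto f(g)g$ preserves positivity in all unitary representations. By Lemma~\ref{FR} it maps every hermitian square in Alice's algebra into $\Sigma_{n-1}$. If $\mathcal L$ is a certificate of order $n$ for $P$, the functionals $X\mapsto\mathcal L(\Phi(X)E_b)$ are thus positive on Alice's algebra. For each measurement of Bob they sum to the state $\mathcal L\circ\Phi$. In the GNS representation of this state they are given by POVMs in the commutant. The resulting behavior is quantum, and its entries differ from those of $P$ by $O(n^{-2})$.

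\emph{A Bell expression.} Give Bob two observables $B_0,B_1$ and a measurement $\{G_0,\dots,G_3\}$. Put
\[
(r_0,\dots,r_3)=(1,1,\tfrac23,3),\quad(c_0,\dots,c_3)=(-2,1,2,3),\quad x_i=\frac{c_0-c_i}4,\quad l_i=c_0+\frac{c_i}{r_i}.
\]
Thus $x_1>x_2>x_3$ and $(l_1,l_2,l_3)=(-1,1,-1)$. Let $N_0=(\one+A_0)/2$ and $N_i=(\one-A_0)/2$ for $i\ge1$. For small $\delta>0$ define $F=\mathcal C+\sum_iR_iG_i$, where
\begin{align*}
\mathcal C&=8\cdot\one-2\sqrt2\,\big[(A_0+A_1)B_0+(A_0-A_1)B_1\big],\\
R_i&=r_iN_i+\delta c_iA_1+\delta^2(2x_i^2+c_i^2/r_i)\one .
\end{align*}
For $A_0=\sigma_z$ and $A_1=\sigma_x\cos\xi+\sigma_z\sin\xi$ we have
\begin{equation}\label{Ri}
R_i=r_i\ket{w_i}\bra{w_i}+\delta c_i\sigma_z\sin\xi+2\delta^2x_i^2+\delta^2\frac{c_i^2}{r_i}(\sin^2\xi+N_i\cos^2\xi).
\end{equation}
Here $\ket{w_0}=\ket0+\delta c_0\cos\xi\,\ket1$, and $\ket{w_i}=\ket1+\delta(c_i/r_i)\cos\xi\,\ket0$ for $i\ge1$.

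\emph{Its quantum value.} We claim that $F_Q\gtrsim\delta^2$ for small $\delta$. Otherwise there are strategies as above, with $|\xi|\le\pi/2$ and $\langle F\rangle\le o(\delta^2)$, along a sequence $\delta\to0$. Let $\rho$ be Alice's reduced state and $\mathbf r$ its Bloch vector. Let $\rho_i$ be her unnormalized state given the output $i$, and $p_i=\tr\rho_i$.

The Bloch vectors $\mathbf a_\pm$ of $A_0\pm A_1$ are orthogonal, and their lengths sum to $2\sqrt2\cos(\xi/2)$. The two correlators in $\mathcal C$ are bounded by
\[
\|\sqrt\rho\,(A_0\pm A_1)\sqrt\rho\|_1=(|\mathbf a_\pm|^2-|\mathbf a_\pm\times\mathbf r|^2)^{1/2}.
\]
Since $\langle\mathcal C\rangle=O(\delta)$, it follows that $\xi\to0$, and then that $\langle\mathcal C\rangle\ge8(1-\cos(\xi/2))+|\mathbf r|^2$. By \eqref{Ri}, the quantities $\xi^2$, $|\mathbf r|^2$ and $\bra{w_i}\rho_i\ket{w_i}$ are $O(\delta^2)$. Hence $\rho_i=p_i(\one-N_i)+O(\delta)$ and $p_0\to1/2$. With $x=\xi/\delta$ we obtain
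\[
\frac{\langle F\rangle}{\delta^2}\ge\sum_{i\ge1}2p_i(x-x_i)^2+\frac{|\mathbf r|^2}{\delta^2}+\sum_{i\ge0}\frac{r_i\bra{w_i}\rho_i\ket{w_i}}{\delta^2}-o(1).
\]
All three terms must tend to zero. By the first, along a subsequence $p_k\to1/2$ for a single $k\ge1$. By the third and Cauchy--Schwarz, $\bra0\rho_i\ket1=-\delta p_ic_i/r_i+o(\delta)$. Thus $\bra0\rho\ket1=-\delta l_k/2+o(\delta)$. This contradicts $\mathbf r=o(\delta)$ and proves the claim.

\emph{The limit of the decompositions.} Suppose that $n^2\Err_n\to0$ along a subsequence. Choose $\delta=o(1/n)$ with $\Err_n=o(\delta^2)$. Then $F-\kappa\delta^2\one\in\Sigma_n$ for a fixed $\kappa>0$.

Give Bob the space $\C^2\otimes\C^3$ and take $\ket\psi=(\ket{00}+\ket{11})\otimes e$ with $e\in\R^3$. Put $\xi=\delta x$. Let $B_0,B_1$ act on Bob's qubit as the normalized matrices $A_0\pm A_1$, continued to all $\xi$ as trigonometric polynomials in $\xi/2$. For a real $3\times3$ matrix $T$ put
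\[
U=\prod_{i,j=1}^3\exp\big[\delta T_{ij}(\ket{0i}\bra{1j}-\ket{1j}\bra{0i})\big],\qquad G_i=U^\dagger\ket{0i}\bra{0i}U\quad(i\ge1).
\]
By \eqref{Ri}, $\delta^{-2}\bra\psi F\ket\psi$ is $O((1+x^2+\|T\|^2)|e|^2)$. It converges to
\[
\mathcal F=\sum_{i=1}^3\Big[2(x-x_i)^2e_i^2+r_i\Big(f_i+\frac{c_i}{r_i}e_i\Big)^2\Big]+|f'-c_0e|^2,\qquad f=Te,\quad f'=T^{\mathsf T}e .
\]
Lemma~\ref{limit}, in the variables $(x,T)$, shows that $\mathcal F-2\kappa|e|^2=\sum q^2$. Each $q=q_0(e)+xq_1(e)+q_2(T,e)$ is real, with $q_0,q_1$ linear and $q_2$ bilinear.

If $Te=T^{\mathsf T}e=0$, then scaling $T$ shows that $q_2(T,e)=0$. So the trilinear form $q_2(uv^{\mathsf T},e)$ vanishes where $u\cdot e=v\cdot e=0$. These two equations define a reduced irreducible complete intersection in $\C^9$ with Zariski dense real points. The form therefore lies in the ideal they generate. This means that $q_2$ is a linear function of $(f,f')$.

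We may thus regard $\mathcal F-2\kappa|e|^2-\sum q^2$ as a quadratic form in independent variables $(e,f,f')$. For $e\ne0$, every pair with $e\cdot f=e\cdot f'$ comes from some $T$. Hence this form equals $k(x)\,e\cdot(f-f')$, and $k$ is affine because $x$ multiplies only $e$ inside the squares. Now take $x=x_i$, let $e$ be the $i$th basis vector, and take $f=-(c_i/r_i)e$ and $f'=c_0e$. Then $\mathcal F=0$, so $k(x_i)l_i\ge2\kappa$. The affine function $k$ changes sign twice, which is impossible.
\end{proof}

\section{Discussion and open questions}

The completeness theorem of \cite{NPA08} holds with the exact rate $n^{-4}$ in the CHSH scenario. The order needed there for accuracy $\varepsilon$ on all normalized Bell expressions is thus $\Theta(\varepsilon^{-1/4})$. Unlike the rank loops of \cite{NPA08}, the stopping rule of Theorem~\ref{stop} does not depend on which certificate a solver returns. Some questions remain.

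\begin{itemize}
\item We have not computed the constants in Theorem~\ref{main}. Does $n^4\Err_n$ converge?
\item If Alice has two binary measurements, then $n^{-4}\lesssim\Err_n\lesssim n^{-2}$ as soon as Bob has two measurements. What is the exponent in the cases not covered by Theorems~\ref{main} and~\ref{quadratic}, for example when Bob has three binary measurements?
\item Is there a polynomial rate when both parties have three binary measurements?
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{normal}}\label{appnormal}

\emph{Stationarity.} Let $F=\sum f_{ij}E_iE_j$ satisfy $F_Q=0<F_C$. Throughout, $i$ is even and $j$ is odd. The minimum is attained by a real pure state of two qubits. The optimal behavior is not local, so the state is entangled and neither party's measurements commute. Absorbing the state into Alice's basis vectors, we write this behavior as $[v_i,v_j]^2$, where $[\cdot,\cdot]$ is the determinant on $\R^2$ and
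\begin{equation}\label{frame}
\sum_i\epsilon_iv_iv_i^{\mathsf T}=\sum_j\epsilon_jv_jv_j^{\mathsf T}=0 .
\end{equation}
The four directions of each party are distinct, and their signs $\epsilon$ alternate along the projective line.

Conversely, every nearby solution of \eqref{frame} gives a positive multiple of a quantum behavior. Indeed, the matrix $(v_0v_0^{\mathsf T}+v_4v_4^{\mathsf T})^{-1/2}$ turns Alice's vectors into two orthonormal bases, and similarly for Bob. So our vectors are a local minimum of $\sum f_{ij}[v_i,v_j]^2$ subject to \eqref{frame}. The constraints are regular, since each party's vectors span $\R^2$.

The two Lagrange multipliers are quadratic forms on $\R^2$. They can be written as $\sum_j\kappa_j[\cdot,v_j]^2$ and $\sum_i\kappa_i[v_i,\cdot]^2$. Replacing $f_{ij}$ by $f_{ij}+\epsilon_i\kappa_j+\kappa_i\epsilon_j$ does not change $F$, and it makes the unconstrained gradient vanish:
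\[
\sum_jf_{ij}[v_i,v_j]\,v_j=0,\qquad\sum_if_{ij}[v_i,v_j]\,v_i=0 .
\]
By \eqref{frame}, the linear relations among Bob's vectors are exactly the tuples $(\epsilon_j\,w\cdot v_j)_j$ with $w\in\R^2$. The same holds for Alice. Hence
\begin{equation}\label{fL}
f_{ij}[v_i,v_j]=\epsilon_i\epsilon_jL(v_i,v_j)
\end{equation}
for a bilinear form $L$. Adding a multiple of $\epsilon_i\epsilon_j$ to $f_{ij}$, we make $L$ symmetric.

\emph{Exceptional expressions.} Suppose that exactly $k\ge1$ of the brackets $[v_i,v_j]$ vanish. Then $k\le4$. Up to projective transformations the directions depend on $5-k$ parameters. The quadratic form $L$ vanishes in $k$ directions, so it depends on $\max(3-k,0)$ parameters. Equation \eqref{fL} determines all but $k$ of the $f_{ij}$ from these data. Such $F$ therefore lie in finitely many smooth families with at most $7$ parameters. On the other hand, the expressions with $F_Q=0<F_C$ form a continuous graph over an open subset of the $8$-dimensional space of expressions modulo constants. So for a dense set of $F$ no bracket vanishes, and we assume this from now on.

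\emph{Interlacing.} Fix a deterministic strategy $\{j,j'\}$ of Bob, with $\epsilon_j=-\epsilon_{j'}=1$, and let $d=[\cdot,v_j][\cdot,v_{j'}]/[v_j,v_{j'}]$. Writing $L(v)=L(v,v)$, we get from \eqref{fL}
\[
f_{ij}+f_{ij'}=\epsilon_iL(v_i)/d(v_i).
\]
Since $F_C>0$, there is a number $c$ with $L/d>c$ at $v_0,v_4$ and $L/d<c$ at $v_2,v_6$. The quartic $(L-cd)\,d$ then has exactly one root in each of the four arcs bounded by Alice's directions. In particular $v_j$ and $v_{j'}$ lie in different arcs. This holds for all neighboring directions of Bob, so the two parties' directions interlace. Relabel so that $v_0,\dots,v_7$ occur in this order; this changes at most the sign of $L$.

\emph{Definiteness.} Take $\{j,j'\}=\{1,3\}$. The form $L-cd$ has constant sign on the closed arc $v_0v_2v_4$ and the opposite sign at $v_6$. It equals $L$ at $v_1$ and $v_3$, so $L(v_1)L(v_3)>0$. By symmetry, $L$ has one sign on all of Bob's vectors and one sign on all of Alice's. These signs agree, since a quadratic form cannot change sign eight times.

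Suppose that they are positive; the other case is the same with all signs reversed. Then $cd>L>0$ at $v_6$. Hence $cd\ge0$ on the arc from $v_3$ through $v_6$ to $v_1$. So $L=(L-cd)+cd>0$ on the arc $v_0v_1$. By symmetry $L>0$ on all eight arcs.

Thus $L$ is definite. After a change of coordinates of determinant one it is a multiple of the scalar product, and \eqref{fL} says that $F$ is a nonzero multiple of $F^\vartheta$, where $\vartheta$ lists the directions. By \eqref{mu} and $F_C>0$, all the $\omega_k$ are nonzero and have the same sign. Their sum is $2\pi$. Hence $\vartheta$ is admissible and the multiple is positive. \qed

\section{Proof of Lemma~\ref{smooth}}\label{appsmooth}

\emph{An identity.} For $0<y\le1/A$ put
\[
r=1/y,\qquad s=r-A\ge0,\qquad\Theta=r\eta_y=d_+d_-+s\eta,\qquad x=Hy\phi_1 .
\]
Then $\det\Theta=s(s+A)(s+A+B)$ and $G(y,0,\phi_1)=y^2g$, where
\[
g=(\adj\Theta)(\Lambda)-\frac{4x}H\det\Theta,\qquad\Lambda=\ell+\frac xHZ_1=(1-x)\ell+x\Big(\frac{d_+}{H_+}+\frac{d_-}{H_-}\Big).
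\]
Let $S_+=\sigma_5$, $S_-=\sigma_1$ and $C_\pm=d_\pm(1,0,0)$. We have $\eta^{-1}(d_\pm,d_\pm)=-S_\pm^2$ and $\eta^{-1}(d_+,d_-)=2A+B$. Multiplying by $\Theta$, one checks that
\[
(\adj\Theta)\,d_\pm=s\,\eta^{-1}\big[(s+A+B/2)\,d_\pm+\tfrac12S_\pm^2d_\mp\big].
\]
Also, $a:=(\adj\Theta)(\ell)=(s-s_0)(s+1-s_0)$. Here $2s_0-1$ is the scalar product of the unit normals of $d_+$ and $d_-$, so $s_0\in[0,1]$. Substituting, we find
\begin{equation}\label{g}
g=a(1-x)^2+\frac{4sx}H\big[b(1-x)-s(s+s_3)x\big],\qquad b=-s^2+b_1s+b_0,
\end{equation}
with
\begin{align*}
s_3&=A+\frac B2+\frac{S_+^2H_-}{4H_+}+\frac{S_-^2H_+}{4H_-},\\
b_1&=\tfrac12(H_+C_-+H_-C_+)-2A-B,\\
b_0&=\tfrac14(H_+m_++H_-m_-)-A(A+B).
\end{align*}
The number $m_\pm=(2A+B)C_\mp+S_\mp^2C_\pm$ is the value of $d_\pm$ at the midpoint of the chord $d_\mp=0$.

Put $\Theta'=\Theta-\ell Z_1=d'_+d'_-+s\eta$. The determinant formula for a perturbation of rank two gives, for $s>0$,
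\[
4\det\Theta'/\det\Theta=\big(\Theta^{-1}(\ell,Z_1)-2\big)^2-\Theta^{-1}(\ell)\,\Theta^{-1}(Z_1).
\]
So the discriminant of $g$ in $x$ is $16\det\Theta\det\Theta'/H^2$. By \eqref{caps}, the forms $d'_\pm$ are, like $d_\pm$, signed distances to chords that cut off disjoint caps, possibly reduced to points. Hence $\det\Theta'=s(s+A')(s+A'+B')$ with $A',B'\ge0$. Comparing with the discriminant of \eqref{g}, we get
\begin{equation}\label{pell}
b^2+a\alpha=\mathcal P:=(s+A)(s+A+B)(s+A')(s+A'+B'),\qquad\alpha:=H(s+s_3).
\end{equation}

\emph{The roots of $b$.} We claim that
\begin{equation}\label{b0}
b_0\gtrsim A\,(s_3+|b_1|).
\end{equation}
By the reflection $j\mapsto4-j$ we may assume $\vartheta_5-\vartheta_3\le\vartheta_9-\vartheta_7$. Then \eqref{chord} gives $p_\pm\le q_\pm$, where
\begin{align*}
p_+&=d_+(\nu_3)=2\sigma_3S_{37},&q_+&=d_+(\nu_1)=2\sigma_7S_{15},\\
p_-&=d_-(\nu_5)=2\sigma_3S_{15},&q_-&=d_-(\nu_7)=2\sigma_7S_{37}.
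\end{align*}
We have $m_\pm=(p_\pm+q_\pm)/2$. Ptolemy's identity $S_{15}S_{37}=A+B$ gives $p_\pm q_\pm=4A(A+B)$, and so $m_\pm\ge2A$.

On the circle, $d_+$ has no local minimum between $\nu_1$ and $\nu_3$. Hence $H_+\ge p_+$, and likewise $H_-\ge p_-$. Along the chord $\nu_7\nu_1$ the pair $(d_+,d_-)$ moves linearly from $(0,q_-)$ to $(q_+,0)$. So \eqref{caps} forces $H_+/q_++H_-/q_-\ge1$. For $T=H_+m_++H_-m_-$ these facts give
\[
\frac T{4A(A+B)}=\frac12\sum_\pm\Big(\frac{H_\pm}{p_\pm}+\frac{H_\pm}{q_\pm}\Big)\ge\frac32 .
\]
Therefore $b_0\ge T/12\gtrsim A(A+B+H_++H_-)$.

It remains to treat the last two terms of $s_3$. Our assumption implies $\sigma_3\le S_{37}$, so $S_+\le\sigma_3+S_{37}\le2S_{37}$. Hence $H_+m_-\ge p_+q_-/2=2AS_{37}^2\ge AS_+^2/2$, which gives $AS_+^2H_-/H_+\le2T$. The other term is treated in the same way, with $S_{15}$ in place of $S_{37}$. This proves \eqref{b0}.

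Write $b=(s_1-s)(s+s_2)$ with $s_1,s_2>0$. Since $s_3\ge A$, \eqref{b0} gives $\max(s_1,s_2)\le|b_1|+\sqrt{b_0}\lesssim b_0/A$. As $s_1s_2=b_0$,
\[
A\lesssim s_1,s_2\lesssim1,\qquad s_1s_2\gtrsim As_3 .
\]
Next we show that $s_0\le0.9\,s_1$. By \eqref{pell}, $a(s_1)>0$, so $s_1>s_0$. If $s_1\le2s_0$, then \eqref{pell} at $3s_0$ and at $s_0$ gives
\[
s_0(s_0+s_2)\le|b(3s_0)|\le\mathcal P(3s_0)^{1/2}\le9\,\mathcal P(s_0)^{1/2}=9(s_1-s_0)(s_0+s_2).
\]
Thus $s_1\ge10s_0/9$ in all cases.

\emph{The function $\phi_1$.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ below $0.95$ and $0$ above $0.99$. For $s\le0.99\,s_1$ put
\[
u=\frac b{s+s_3},\qquad w=u+2s,\qquad x=\chi(s/s_1)\,\frac uw,\qquad\text{that is,}\quad\phi_1=\chi(s/s_1)\,\frac{r\,b}{\alpha w}.
\]
Put $\phi_1=0$ on the rest of $J$. At $s=0$ we have $x=1$, so $\phi_1(1/A)=A/H$.

In the range $s\le0.99\,s_1$ we have $r\lesssim s_1\lesssim1$, and each of $s_1-s$, $s+s_2$, $s+s_3$ is $\gtrsim r$. Also $w\gtrsim r$. This is clear for $s\ge A$, and for $s\le A$ it follows from $u\gtrsim s_1s_2/s_3\gtrsim A$. Hence each of the functions $f=b,\alpha,u,w$ satisfies $|\partial_s^kf|\le C_kfr^{-k}$.

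Moreover $b,\alpha\lesssim1$. By \eqref{pell}, $\alpha(s_1)=\mathcal P(s_1)/a(s_1)\gtrsim s_1^4$, and so
\[
\alpha(s)\ge\alpha(s_1)\,\frac{s+A}{s_1+A}\gtrsim r^4 .
\]
It follows that $|\partial_r^k\phi_1|\le C_kr^{-4-k}$. Since $y=1/r\gtrsim1$ on its support, $\phi_1$ has order $4$.

\emph{The lower bound on $G$.} In the same range $w=Hb/\alpha+2s\lesssim r^{-4}$, so $1-x\ge2s/w\gtrsim s^5$. If $s\le0.95\,s_1$, then $x=u/w$, and \eqref{g} and \eqref{pell} give
\[
g=(1-x)^2\,\mathcal P/\alpha\gtrsim s^{14}.
\]
If $s\ge0.95\,s_1$, the second term of \eqref{g} is nonnegative, and $a\ge s^2/19$. Hence $g\gtrsim s^{14}$ for $s\le0.99\,s_1$, while $g\ge s^2/19$ for larger $s$.

Since $s=(1-Ay)/y$, both cases give $G\gtrsim(1-Ay)^{14}\jy^{-12}$. The bound extends to $y=0$ by continuity. The lemma follows, because $D\le2\jy(1-Ay)$. \qed

\section{Proof of Lemma~\ref{approx}}\label{appapprox}

Recall that $0<A,B\le1$. Dividing $f$ by $(1+y^2)^q$ and increasing $N'$, we may assume that $f$ has order $0$.

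\emph{The endpoints.} Let $p_1$ be the Taylor polynomial of degree $N-1$ of $f(z/A)(1+Bz/A)^{-N}$ at $z=1$. Let $p_2$ be that of $f(z/B)(1-Az/B)^{-N}$ at $z=-1$. Both have bounded coefficients, and so does
\[
p_0(y)=(1+By)^Np_1(Ay)+(1-Ay)^Np_2(By).
\]
The function $f-p_0$ has order $2N$, and its derivatives up to the $(N-1)$th vanish at both ends of $J$.

The quotient $f_1=(f-p_0)/D^N$ again has order $2N$. Indeed, $(1-Ay)^{-1}$ has order $0$ on the part of $J$ where $Ay\le1/2$. Where $Ay\ge1/2$, we divide by $(1-Ay)^N$ using Taylor's integral formula in the variable $Ay$. The factor $1+By$ is treated in the same way. It now suffices to approximate $f_1$ within $\kappa\jy^{-N'}$.

\emph{Smoothing.} Parametrize $J$ by
\[
y(X)=\frac{1/A-1/B}2+\frac{1/A+1/B}2\cos(\sqrt{AB}\,X),\qquad X\in\R .
\]
Then $y'^2=D(y)\le2\jy$, $|y''|\le1$ and $y'''=-ABy'$. Also $AB\jy\le2$ on $J$. Hence $|y^{(k)}|\le C_k\jy^{1-k/2}$, and the chain rule gives
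\[
|(f_1\circ y)^{(k)}|\le C_k\jy^{2N-k/2}.
\]
The function $\jy^{1/2}$ is Lipschitz in $X$ and at least $1$. So $\langle y(X)\rangle\lesssim(1+|X-X'|)^2\langle y(X')\rangle$.

Let $\psi$ be an even real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. For $R\ge1$, convolve $f_1\circ y$ with $R\psi(R\,\cdot)$. The result is an even trigonometric polynomial in $\sqrt{AB}\,X$ of degree at most $R/\sqrt{AB}$, hence a polynomial in $y$ of that degree. The function $\psi$ has integral one and all its higher moments vanish. Taylor's formula of order $k=4N+2N'$ therefore bounds the error by $C'R^{-k}\jy^{-N'}$, with $C'$ independent of $A$, $B$ and $R$. A sufficiently large constant $R$ completes the proof. \qed

\end{document}
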